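# How Many Rows Does It Take to Slow Down the Diaconis-Gangolli Chain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Diaconis-Gangolli chain samples cell-bounded contingency tables by changing a random $2\times2$ submatrix. On $n\times n$ instances it can mix exponentially slowly even when it connects the state space. We determine how this failure depends on the number of rows. For connected $m\times n$ instances with cell bounds 0 or 1, the mixing time is polynomial in $n$ for every fixed $m$, and the worst-case degree of the polynomial is $2^{2^{\Theta(m^2)}}$. Mixing time $2^{\Omega(n)}$ occurs, for infinitely many $n$, with only $O(\sqrt{\log\log n})$ rows, and this order is optimal. Mixing remains polynomial for fixed $m$ when the cell bounds are at most any fixed constant. Our construction also shows that deciding whether the chain connects the state space is PSPACE-complete.

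## 1 Introduction

A *cell-bounded contingency table* is a non-negative integer matrix with given row and column sums whose entries obey given upper bounds. A bound of 0 forbids a cell. The Markov chain of Diaconis and Gangolli [5] walks on these tables by adding and subtracting 1 on the two diagonals of a $2\times2$ submatrix.

Tables with a constant number of rows were among the first to be understood. Without cell bounds, Cryan, Dyer, Goldberg, Jerrum and Martin [3] proved rapid mixing for the heat-bath version of the chain. With cell bounds, Cryan, Dyer and Randall [4] gave an approximate counting algorithm by other methods. A recent preprint [16] gives such an algorithm for any number of rows.

The chain itself is sensitive to forbidden cells. If all bounds equal 1, it mixes rapidly for all margins, as conjectured by Kannan, Tetali and Vempala [10] and proved by Fu, Qin and Wang [8]. If some bounds are 0, it can be disconnected with three rows. Bezáková, Bhatnagar and Randall [1] showed that it can be connected and still need exponential time, and Dyer, Jerrum and Müller [6] found this behavior for perfect matchings in biconvex graphs. These slow examples are square.

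We ask how many rows such an example needs. In particular, does connectivity alone imply rapid mixing when the number of rows is constant?

For cell bounds 0 or 1, or bounds at most a fixed constant, the answer to the second question is yes (Theorem 2). The guarantee deteriorates very quickly, however. For bounds 0 or 1, the degree of the polynomial is doubly exponential in $m^2$, with upper and lower bounds that match up to the constant multiplying $m^2$. As a result, $\Theta(\sqrt{\log\log n})$ rows are necessary and sufficient for exponentially slow mixing (Theorem 3 and Corollary 1). We do not obtain a polynomial dependence on large cell bounds.

The explanation is that $m$ rows have about $m^2$ pairs, each pair can act as a counter, and a constant number of counters suffices to square a number. We borrow several ideas from the theory of Petri nets. Repeated squaring is due to Lipton [14] and, for reversible systems, to Mayr and Meyer [15]. The upper bound adapts Rackoff's induction [17] and the thin configurations of Künnemann et al. [11]. It also uses the Steinitz lemma, as Leroux [12] does to bound distances in reversible nets.

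Neither side follows directly from that theory. Viewed as a net, the chain has exponentially many places, so the general upper bounds lose an exponential. For the lower bound, every table must be reachable, including those that encode no sensible computation. Meeting this requirement also shows that deciding connectivity is PSPACE-complete, even for perfect matchings in bipartite graphs (Corollary 2). Bonamy et al. [2] proved PSPACE-completeness of reachability between two given matchings, and Dyer and Müller [7] raised the question of connectivity.

## 2 Preliminaries

Let $m,n\ge2$. An *instance* consists of row sums $r_i$, column sums $c_j$ and cell bounds $b_{ij}\ge0$. Its set $\Sigma$ of *tables* consists of the integer matrices with these sums and with $0\le x_{ij}\le b_{ij}$. We assume $\Sigma\neq\emptyset$.

**The Diaconis-Gangolli (DG) Markov chain**

1. With probability $1/2$, stay at the current table.
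2. Otherwise choose two rows, two columns and a sign uniformly at random.
3. Add $\pm\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ to the chosen submatrix if the result is a table.

A successful update is a *DG move*, and these moves are the edges of the *DG graph*. The instance is *connected* if this graph is. Each move has probability $1/(m(m-1)n(n-1))$, so the transition matrix $P$ is symmetric. Let $\tau$ be the time needed to come within total variation distance $1/4$ of the uniform distribution from the worst start. The *conductance* is

$$\Phi=\min_{0<|S|\le|\Sigma|/2}\ \frac1{|S|}\sum_{X\in S,\,Y\notin S}P(X,Y).$$

**Theorem 1 ([13, 18]).** *For a connected instance with $|\Sigma|\ge2$, we have $\frac1{4\Phi}\le\tau\le\lceil 2\Phi^{-2}\ln(4|\Sigma|)\rceil$.*

All norms below are maximum norms.

**Lemma 1 (Steinitz lemma [9]).** *Vectors in $\mathbb Z^h$ that have norm at most $M$ and sum to zero can be ordered so that all partial sums have norm at most $hM$. Consequently, they can be partitioned into zero-sum groups of size at most $(2hM+1)^h$.*

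The consequence holds because the partial sums of a minimal zero-sum group are distinct.

## 3 Rapid Mixing with Few Rows

**Theorem 2.** *Every connected $m\times n$ instance with all cell bounds at most $B$, where $B\ge 1$, satisfies $\tau\le n^{\alpha}$ for some $\alpha=\alpha(m,B)$ with*
$$\log_2\alpha\le (B+1)^{6m}\,2^{O(m^2)}.$$

The main step is to show that tables differing in few columns are joined by a path whose length does not depend on $n$. Fix a connected instance and put

$$s=\binom m2,\quad d=(B+1)^{2m},\quad \nu=(2mB+1)^m,\quad K_{s+1}=2^{d^3},\quad K_i=K_{i+1}^{10}\ \ (0\le i\le s).$$

We use that $2mB+1$, $4s+1$ and $2s+5$ are at most $d$, and that $\nu\le d^m$.

Let $X,Y$ be tables. Apply Lemma 1 to the columns of $Y-X$. The columns where they differ split into *blocks* of at most $\nu$ columns, such that copying any union of blocks from $Y$ into $X$ gives a table.

### 3.1 Transfers and Rich Pairs

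An *array* is an integer matrix obeying the column sums and cell bounds, with arbitrary row sums. The *type* of a column consists of its bounds and its sum. Its *pattern* consists of its bounds and its entries. There are at most $d$ patterns.

The *transfer* $(u,v)$ moves one unit of a column from row $u$ to row $v$. A column *offers* $(u,v)$ if this respects its bounds. A DG move consists of opposite transfers in two columns, and we call a transfer made on its own *lone*. To $(u,v)$ and $(v,u)$ we assign opposite unit vectors in the coordinate $\{u,v\}$ of $\mathbb Z^s$. The *vector* of a sequence of transfers is the sum of their vectors.

A pair $\{u,v\}$ is *$K$-rich* in an array if each of $(u,v)$ and $(v,u)$ is offered by at least $K$ columns. A DG move changes these counts by at most 2.

For patterns $x,y$ of one type, fix a *direct route* from $x$ to $y$. It consists of fewer than $d$ transfers $(u,v)$, each with $x_u>y_u$ and $x_v<y_v$. For each of these transfers, $x$ offers $(u,v)$ and $y$ offers $(v,u)$. Two columns with patterns $x,y$ can exchange them in fewer than $d$ DG moves: one follows the route and the other makes the opposite transfers.

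**Lemma 2.** *Suppose a sequence of DG moves and lone transfers turns an array $X$ into $Y$ and touches at most $t$ columns. Let $A$ be a set of pairs that are $dt$-rich in $X$. Suppose the vectors of the lone transfers along $A$ sum to zero, with all partial sums of norm at most $t$. Then these transfers can be completed to DG moves so that the sequence still ends at $Y$.*

*Proof.* Use the untouched columns as helpers. To complete a transfer $(u,v)$, look for a helper currently displaced by a transfer $(u,v)$, and restore it. If there is none, apply $(v,u)$ to an undisplaced helper.

The helpers displaced along a pair all have the same direction, and their number is the absolute value of that coordinate of the partial sum. So at most $(s+1)t<dt$ columns are unavailable, and a suitable helper exists. At the end no helper is displaced. ∎

### 3.2 Profiles

Let $R$ be a set of $i$ pairs. Two patterns belong to the same *class* if transfers along pairs of $R$ lead from one to the other. Fewer than $d$ transfers then suffice. The *profile* of an array lists the number of columns in each class. Let $H_R$ be the multigraph on profiles with one edge for every DG move between arrays.

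Call a table *$R$-thin* if, for each $1\le j\le s-i$, fewer than $j$ pairs outside $R$ are $K_{i+j}$-rich.

**Lemma 3.** *Let $K=K_{i+1}$. If two tables are joined by a DG path of $R$-thin tables, their profiles are at distance at most $K^6$ in $H_R$.*

*Proof.* Consider an $R$-thin table. For each class $C$, let $n_C$ be its number of columns and $x_C$ a most frequent pattern in it. For each type, choose a class with the most columns as its *base*. Let $\mu_C$ be the vector of the direct route from $x_{C_0}$ to $x_C$, where $C_0$ is the base of the type of $C$, with the coordinates in $R$ deleted.

Put $T=d^{2s+3}$. The *signature* of the table consists of the numbers $\min(n_C,T)$, the patterns $x_C$, the bases, and $\mu=\sum_Cn_C\mu_C$.

If the route to $x_C$ uses a pair $p$, then $p$ is $(n_C/d)$-rich, because both ends of the route occur at least $n_C/d$ times. This has two consequences. First, a class other than a base has $n_C<dK$, since its route uses a pair outside $R$. Second, if $p\notin R$ is not $L$-rich, then $|\mu_p|<d^3L$.

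By thinness, the pairs outside $R$ can be ordered so that the $j$th is not $K_{i+j}$-rich. Hence $\mu$ takes at most
$$(s-i)!\prod_j 2d^3K_{i+j}\le\prod_jK_{i+j}^2\le K^3$$
values. The rest of the signature takes at most $(2d(T+1))^d\le K$ values. So there are at most $K^4$ signatures.

Now let $Z,Z'$ be thin tables with the same signature. Their class counts differ only in classes that have at least $T$ columns in both. The profile of $Z'$ arises from that of $Z$ by fewer than $d^2K$ reassignments, each moving a column from a class $C$ in surplus to a class $C'$ of the same type in deficit. The vectors $\mu_{C'}-\mu_C$ sum to zero and have norm at most $2d$. By Lemma 1, they split into zero-sum groups of size at most $d^{2s}$.

Start from an array with the profile of $Z$ in which every column of class $C$ has pattern $x_C$. Carry out the groups in turn, routing each reassigned column from $x_C$ through $x_{C_0}$ to $x_{C'}$. A group needs at most $t=2d^{2s+1}$ lone transfers.

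Between groups, all classes involved and their bases have at least $T\ge dt$ columns, so every pair used is $dt$-rich. Lemma 2 completes the transfers outside $R$ to DG moves. The remaining transfers do not change the profile. Thus the profiles of $Z$ and $Z'$ are at distance at most $2d^3K<K^2$.

Finally, follow the given path by repeatedly jumping to its last table with the current signature and then taking one step. Each signature is used at most once, so the total length is at most $K^6$. ∎

**Lemma 4.** *There is a set $R$ of pairs, of size $\rho$ say, such that every table is $R$-thin, and every table is within $K_0$ moves of a table in which all pairs of $R$ are $K_\rho$-rich.*

*Proof.* Start from any table with $R=\emptyset$. Suppose we have reached a table $X$ and a set $R$ of $i$ pairs that are $K_i$-rich in $X$. Put $K=K_{i+1}$. If every table is $R$-thin, stop.

Otherwise, by connectivity, some DG path leads from $X$ to a table that is not thin. Let $Y$ be the first such table on it. For some $j\ge1$, there are $j$ pairs outside $R$ that are $K_{i+j}$-rich in $Y$, and at most $2sK$ columns witness this. By Lemma 3, a walk of length at most $K^6+1$ in $H_R$ joins the profiles of $X$ and $Y$.

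We follow this walk with actual DG moves. If the current table has the same profile as an array $Z$, it can reproduce the patterns of any $h\le2sK$ columns of $Z$. Pick $h$ columns in the right classes and adjust them by fewer than $dh$ transfers along $R$, completing each transfer with a column outside those picked. This leaves the profile unchanged.

Do this with $h=2$ before each edge of the walk, and once more at the end for the witnesses in $Y$. The total is at most $2d(K^6+1)+2sdK\le K^7$ moves. The pairs of $R$ therefore stay $(K^{10}-2K^7)$-rich, and the required partner columns always exist. We now have $i+j$ pairs that are $K_{i+j}$-rich, and we repeat. The process stops after at most $sK_1^7\le K_0$ moves.

It remains to see that the final set is independent of the start. Suppose two runs end with $(X,R)$ and $(X',R')$, where $\rho=|R|\ge\rho'=|R'|$. A pair in $R'\setminus R$ would be $K_{\rho+1}$-rich in $X'$, which is $R$-thin. So $R'\subseteq R$. If $j=\rho-\rho'>0$, then $X$ has $j$ pairs outside $R'$ that are $K_{\rho'+j}$-rich, although $X$ is $R'$-thin. Hence $R=R'$. ∎

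### 3.3 Short Paths

Fix this set $R$, and put $K=K_{\rho+1}$ and $D=K^6$.

**Lemma 5.** *If tables $X,Y$ differ in at most $\nu$ columns and all pairs of $R$ are $K^8$-rich in $X$, then at most $K^{15s}$ DG moves lead from $X$ to $Y$.*

*Proof.* Choose a representative pattern in each class. For each pattern $x$, fix a route of fewer than $d$ transfers along $R$ from its representative to $x$, and let $\lambda(x)$ be its vector. Let $\Lambda(Z)$ be the sum of $\lambda$ over the columns of an array $Z$. Label the edge of $H_R$ given by a move $Z\to Z'$ with $\Lambda(Z)-\Lambda(Z')$, which has norm at most $4d$. The label of a walk is the sum of its edge labels.

Take any DG path $X=X_0,\dots,X_\ell=Y$. By Lemma 3, there are walks $\gamma_j$ of length at most $D$ from the profile of $X$ to that of $X_j$, with $\gamma_0$ empty. For $1\le j\le\ell$, form the closed walk consisting of $\gamma_{j-1}$, the $j$th edge of the path, and $\gamma_j$ reversed. The labels of these closed walks sum to $-y$, where
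$$y=\operatorname{label}(\gamma_\ell)-\Lambda(X)+\Lambda(Y).$$

These labels and $y$ have norm at most $M=12dD$. By Lemma 1, $y$ lies in a zero-sum group of at most $(2sM+1)^s\le K^{7s}$ of these vectors. Order the group by Lemma 1 and rotate the order so that $y$ is last. The partial sums then have norm at most $2sM$.

Concatenate the corresponding closed walks and append $\gamma_\ell$. The resulting walk has label $\Lambda(X)-\Lambda(Y)$ and length at most $K^{7s+7}$. Its prefixes have labels of norm at most $(2s+1)M$.

Let $J$ contain the columns where $X$ and $Y$ differ, together with $\min(n_C,6D)$ columns from each class $C$ of $X$. Then $|J|\le7dD$. Perform the following operations within $J$.

1. Bring every column to its representative by lone transfers.
2. For each edge of the walk, take two columns in the required classes. Route them to the required patterns, make the DG move, and route them to the representatives of their new classes.
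3. Exchange patterns between columns of equal type until each column is in the same class as in $Y$.
4. Route each column to its pattern in $Y$.

The columns needed in step 2 are available in $J$. Indeed, each constituent walk has length at most $3D$, and each closed walk restores the class counts. Initially, each class either lies wholly in $J$ or has at least $6D$ columns there. Step 3 is possible because the profile is then that of $Y$ and the columns outside $J$ agree with $Y$.

In step 2, the lone transfers for an edge sum to its label. Hence all lone transfers together have vector zero. Their partial sums have norm at most $2d|J|+(2s+1)M+4d\le K^7$. Apply Lemma 2 with $A=R$ and $t=K^7$. The number of moves is at most $4dK^{7s+7}+3d|J|\le K^{15s}$. ∎

**Lemma 6.** *Any two tables that differ in at most $\nu$ columns are within $F=K_0^{3s}$ DG moves of each other.*

*Proof.* By Lemma 4, they are within $K_0$ moves of tables $X$ and $Y$, respectively, in which the pairs of $R$ are $K^{10}$-rich. These differ in at most $\nu+4K_0$ columns, which we split into blocks.

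Choose at most $2sK^8$ columns witnessing that the pairs of $R$ are $K^8$-rich in $Y$. Copy the blocks from $Y$ into $X$ one at a time, beginning with those that contain a witness. These first blocks have at most $2s\nu K^8$ columns in total, so the pairs of $R$ stay $K^8$-rich while they are copied. Afterwards the witnesses keep them $K^8$-rich.

Lemma 5 thus applies to every block. The total length is at most $2K_0+(\nu+4K_0)K_1^{15s}\le F$. ∎

### 3.4 Conductance

*Proof of Theorem 2.* Let $0<|S|\le|\Sigma|/2$. Let $\partial S$ be the set of tables in $S$ that differ in at most $\nu$ columns from some table outside $S$.

The type-preserving permutations of the columns act on $\Sigma$. An orbit is determined by the number $h_x$ of columns with each pattern $x$, so there are at most $Q=(n+1)^d$ orbits. The size of an orbit is proportional to $1/\prod_xh_x!$.

*Claim.* $|\partial S|\ge|S|/(12nQ^2)$.

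*Proof.* Choose orbits $O,O'$ with $|O\cap S|\ge|S|/Q$ and $|O'\setminus S|\ge|\Sigma|/(2Q)$. Choose $X\in O$ and $Y\in O'$ agreeing in as many columns as possible. Among the columns where they differ, no pattern occurs in both $X$ and $Y$, since otherwise a transposition would improve the agreement.

Copy blocks one at a time to obtain tables $X=Z_0,\dots,Z_\ell=Y$. The pattern counts of $Z_j$ and of the table $X+Y-Z_j$ lie between those of $X$ and $Y$, and add up to the same totals. By log-convexity of the factorial, the sizes of their two orbits have product at least $|O||O'|$. Hence the orbit $O_j$ of $Z_j$ has size at least $\sigma=|S|/(2Q^2)$.

Suppose some $O_j$ has at least $\sigma/3$ tables on each side of $S$. Take a uniform table in $O_j$ and apply a uniform type-preserving permutation, written as fewer than $n$ transpositions. Each intermediate table is uniform in $O_j$, and leaving $S$ requires a visit to $\partial S$. So
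$$\frac{|O_j\cap S|\,|O_j\setminus S|}{|O_j|^2}\le \frac{n|\partial S|}{|O_j|},$$
which gives $|\partial S|\ge\sigma/(6n)$.

Otherwise each $O_j$ has more than two thirds of its tables on one side. This side is $S$ for $O_0$ and the complement for $O_\ell$. Choose $j$ where the side changes from $S$ to its complement, and apply the same uniform permutation to $Z_j$ and $Z_{j+1}$. With probability at least $1/3$, the first image is in $S$ and the second is not. So $|\partial S|\ge\sigma/3$. ∎

By Lemma 6, every table of $\partial S$ is within $F$ moves of a table in $S$ that has a neighbor outside $S$. A ball of radius $F$ contains at most $(mn)^{2F}$ tables, and each move has probability at least $(mn)^{-2}$. Therefore
$$\Phi\ge\frac1{12nQ^2(mn)^{2F+2}}.$$
Since $|\Sigma|\le d^n$, Theorem 1 gives $\tau\le n^{O(mF)}$. Finally, $\log_2F=3s\,10^{s+1}d^3$. ∎

## 4 Slow Mixing with Few Rows

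**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $k\ge1$ there is an integer $N\ge2^{2^k}$ such that, for every $n\ge CN$, some instance with $n$ columns satisfies:*

- *(i) it has at most $C\sqrt k$ rows;*
- *(ii) all cell bounds are 0 or 1, and all column sums are 1;*
- *(iii) it is connected;*
- *(iv) $\tau\ge\frac14\,(n/(CN))^{N-1}$.*

**Corollary 1.** *Let $\tau^*(m,n)$ be the largest mixing time of a connected instance with at most $m$ rows, $n$ columns and cell bounds 0 or 1. Then, as $m\to\infty$,*
$$\limsup_{n\to\infty}\frac{\log\tau^*(m,n)}{\log n}=2^{2^{\Theta(m^2)}}.$$
*For infinitely many $n$, mixing time $2^{\Omega(n)}$ occurs with $O(\sqrt{\log\log n})$ rows. With $o(\sqrt{\log\log n})$ rows, $\tau^*\le2^{n^{o(1)}}$.*

*Proof.* The upper bounds are Theorem 2 with $B=1$. For the lower bounds, use Theorem 3, first with $k=\lfloor(m/C)^2\rfloor$ and $n\to\infty$, and then with $n=\lceil2CN\rceil$. ∎

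We prove Theorem 3 through a sequence of simulations. A graph $G'$ *contracts onto* $G$ if there is a surjection from its vertices to those of $G$ such that each fiber is connected, and distinct vertices of $G$ are adjacent exactly when their fibers are joined by an edge. Contractions compose, and $G'$ is connected if and only if $G$ is.

### 4.1 A Connected Machine with a Narrow Passage

A *machine* is a finite directed multigraph of *states*, together with *counters*. A counter $w$ takes values from 0 to its *capacity*, and a *bit* is a counter of capacity 1. Each edge is unlabelled or has a label $w+1$ or $w-1$. A *configuration* is a state together with values for the counters.

A *step* traverses an edge forwards and applies its label, or backwards and applies the opposite change. The values must stay in range. The steps form an undirected graph on all configurations, the *configuration graph*. We say $w$ is *free* at a state if that state has a loop labelled $w+1$.

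Let $L_0=1$ and $L_{i+1}=(L_i+1)^2$, so that $L_i\ge2^{2^i}$ for $i\ge1$.

**Lemma 7.** *For each $i\ge0$ there is a machine $G_i$ with states* in *and* out, *a distinguished unlabelled edge called the tick, and an integer function $h_i$ on configurations, such that:*

- *(a) $h_i=0$ at* in *and $h_i=L_i$ at* out*. A forward tick raises $h_i$ by 1, and steps along other edges preserve it.*
- *(b) Every configuration can reach* in *without a forward tick, and can reach* out *without a backward tick.*

*Its counters are two of capacity $L_j$ for each $j<i$.*

*Proof.* Let $G_0$ be the path $\mathrm{in}\to I\to I'\to\mathrm{out}$, whose middle edge is the tick.

Given $G_i$, put $L=L_i$ and let $w$ be a new counter of capacity $L$. A *$w$-bridge* from $q$ to $q'$ is a copy of $G_i$ whose tick is labelled $w-1$, attached by unlabelled edges $q\to\mathrm{in}$ and $\mathrm{out}\to q'$. All copies share the counters of $G_i$.

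Inside a bridge, $v=w+h_i$ is constant. By (b), if $v\le L$ we can exit to $q$ with $w=v$, and if $v\ge L$ we can exit to $q'$ with $w=v-L$. In each case $w$ changes monotonically, so it stays in range. Thus the bridge can always be exited. It can be crossed exactly between $(q,w=L)$ and $(q',w=0)$, whatever the values of the counters of $G_i$.

The machine $G_{i+1}$ has two new counters $y,z$ of capacity $L$ and six *main states*:

| State | in | $O$ | $I$ | $I'$ | $O'$ | out |
|---|---|---|---|---|---|---|
| $h_{i+1}$ | $0$ | $z(L+1)$ | $z(L+1)+y$ | $z(L+1)+y+1$ | $(z+1)(L+1)$ | $(L+1)^2$ |
| Free counter | $z$ | $y$ | none | none | $y$ | $z$ |

Its tick is $I\to I'$. It has an edge $I'\to I$ labelled $y+1$ and an edge $O'\to O$ labelled $z+1$. It has $y$-bridges $O\to I$ and $I'\to O'$, and $z$-bridges $\mathrm{in}\to O$ and $O'\to\mathrm{out}$.

For each bridge, the table gives the same value at $(q,w=L)$ and at $(q',w=0)$. So we can define $h_{i+1}$ inside a bridge as its value at an available exit. Property (a) then follows from the table.

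For (b), first exit any bridge. To go forwards:

- At in or $O$, set the free counter to $L$ and cross the outgoing bridge.
- At $I$, take the tick.
- At $I'$, increment $y$ if possible, and otherwise cross the outgoing bridge. At $O'$, do the same with $z$.

To go backwards:

- At out or $O'$, set the free counter to 0 and cross the incoming bridge backwards.
- At $I'$, undo the tick.
- At $I$, decrement $y$ if possible, and otherwise cross the incoming bridge backwards. At $O$, do the same with $z$.

Each procedure keeps taking ticks in one direction until it reaches out or in, respectively. It terminates because $h_{i+1}$ is bounded. ∎

Put $N=L_k$. Let $\mathcal M_k$ be $G_k$ with its tick labelled $x-1$, for a new counter $x$ of capacity $N$, and with every counter made free at the outermost states in and out.

As with a bridge, every configuration can reach in or out, and $(\mathrm{in},x=N)$ can reach out. So **the configuration graph of $\mathcal M_k$ is connected**. Between its last visit to in and its next visit to out, a walk keeps $x+h_k$ constant. So **every walk from in to out contains a configuration with $x=0$**.

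### 4.2 A Short Description

The machine $\mathcal M_k$ contains $4^{k-i}$ copies of $G_i$. We merge them, keeping one copy of the main states of each level $i$. (All four states of $G_0$ are main states.)

For each $i<k$, add a register $\omega_i$ of two bits, naming one of the four bridges of $G_{i+1}$. Make these bits free at all states of level above $i$. The two attaching edges and the labelled tick of each bridge are kept, with the *guard* that they may be used only when $\omega_i$ names that bridge. Map a configuration at level $i$ to the copy specified by $\omega_i,\dots,\omega_{k-1}$. The other registers are free there, so this is a contraction onto the configuration graph of $\mathcal M_k$.

We remove the guards one bit at a time. Replace an edge $q\to q'$ with guard $\beta=1$ by a path $q\to q_1\to q_2\to q'$, and make $\beta$ free at $q_1$ and $q_2$. The first edge has label $\beta-1$ and the last has label $\beta+1$. The middle edge keeps the old label and any remaining guard. Mapping $q_1$ to $(q,\beta=1)$ and $q_2$ to $(q',\beta=1)$ is a contraction. The guard $\beta=0$ is symmetric.

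Name the states by binary strings of length $O(\log k)$. Make each unused string a new state joined to out by an unlabelled edge. Add a bit $\delta$ that is free everywhere, and label all unlabelled edges $\delta+1$. Finally, reverse edges as needed so that all labels are increments. Mapping the new states to out and forgetting $\delta$ is again a contraction.

The resulting machine $\mathcal M$ has the following properties.

- Its states are all the binary strings of one length, and every counter is free at the state out.
- Its counters occupy distinct positions $(i,j)\in[t]\times[t]$.
- A Boolean circuit of size $g$ recognizes the names of edges and computes the two ends and the counter position of an edge.

There are $4k+2$ counters, so we can take $t=O(\sqrt k)$ and place $x$ alone in its row of the grid. An edge is specified by a symbol from a fixed finite set, at most two levels, and possibly an unused string. Its ends and counter are found by comparisons and arithmetic on $O(\log k)$ bits. Thus $g=(\log 2k)^{O(1)}=O(\sqrt k)$. The capacities sum to $O(N)$.

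### 4.3 From Machines to Tables

**Lemma 8.** *Let $\mathcal M$ be any machine whose labels are all increments and which has the three properties above. Let $\bar N$ be the sum of its capacities. There is an instance with $O(g+t)$ rows, $O(g+t+\bar N)$ columns, cell bounds 0 or 1 and column sums 1, whose DG graph contracts onto the configuration graph of $\mathcal M$.*

*Proof.* We use three contractions.

**Step 1: a small control.** We build a machine $\mathcal M'$ with $O(g+t)$ states, edges and bits, whose edges change only these bits. Among the bits are address bits $\xi_1,\dots,\xi_t,\eta_1,\dots,\eta_t$. The counters of $\mathcal M$ are changed by one extra rule, the *crossbar*: a step from state $p_0$ to state $p_1$ increments any one counter $(i,j)$ with $\xi_i=\eta_j=0$. The reverse steps are also allowed.

The other bits form a register $E$ for an edge name, a register $W$ for a state name, and scratch space. Call $(E,\xi,\eta)$ *valid* if $E$ names an edge $e$ and the only zero address bits are those of the counter of $e$. Let $f_0$ and $f_1$ give the tail and head of $e$ on valid inputs, and out on all others. Both functions have circuits of size $O(g+t)$.

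For $a=0,1$, attach an acyclic flowchart from $p_a$ to a common state *end*, which evaluates $f_a(E,\xi,\eta)$ and writes it into $W$. It uses two kinds of states.

- A *read* of $\beta$ has two outgoing edges, labelled $\beta+1$ and $\beta-1$. Exactly one can be taken.
- A *write* of $\beta$ has $\beta$ free and one other outgoing edge, labelled $\beta+1$ or $\beta-1$. This edge leaves $\beta$ equal to 1 or 0, respectively.

A read followed by a restoring write tests a bit, so each circuit gate needs $O(1)$ states. At end, all bits outside $W$ are free.

Every configuration runs forwards to a unique configuration at end, and steps within a flowchart do not change this outcome. Map a configuration to the resulting value of $W$ and the values of the counters of $\mathcal M$. The fibers are connected. A crossbar step maps to a step along $e$ if the input is valid, and to a step along a loop at out otherwise. Every step of $\mathcal M$ arises from a valid input. So this map is a contraction.

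**Step 2: tokens.** A *token system* has sites, disjoint sets of sites called *zones*, pairs of sites called *links*, and tokens with lists of permitted sites. A *placement* puts each token on a site in its list, with at most one token in each zone. Sites outside zones may hold many tokens. A move either swaps two tokens or slides one token along a link, provided the result is a placement.

Orient every edge of $\mathcal M'$ so that it increments its bit. Take the following sites: the states of $\mathcal M'$; $u_e,v_e$ for each edge $e$; $a_\beta,\bar a_\beta$ for each bit $\beta$ of the control; and $U_i,A_i,V_j,\bar A_j$ for $i,j\in[t]$.

The zone of $\beta$ consists of $a_\beta$ and the sites $u_e$ of the edges incrementing $\beta$. We add $U_i$ to the zone of $\xi_i$, and $V_j$ to the zone of $\eta_j$.

An edge $e:q\to q'$ incrementing $\beta$ contributes the links $qu_e$, $v_eq'$, $u_ea_\beta$ and $v_e\bar a_\beta$. The crossbar contributes $p_0U_i$, $V_jp_1$, $U_iA_i$ and $V_j\bar A_j$. The tokens are:

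- one *cursor*, whose list consists of all states and all sites $u_e,v_e,U_i,V_j$;
- for each edge $e$ incrementing $\beta$, a *shuttle* of $\beta$ with list $\{u_e,a_\beta,\bar a_\beta,v_e\}$;
- for each counter $(i,j)$ of capacity $N_{ij}$, a shuttle with list $\{U_i,A_i,\bar A_j,V_j\}$, and $N_{ij}-1$ further tokens with list $\{A_i,\bar A_j\}$.

A placement determines a configuration. The state is the one occupied by the cursor or, failing that, the one linked to the cursor's site. A bit equals the number of its own shuttles in its zone. The counter $(i,j)$ equals the number of its tokens on $U_i$ or $A_i$.

Slides preserve this configuration. Two tokens other than the cursor can swap only if they belong to the same bit or counter, or if they share a link $U_iA_i$ or $V_j\bar A_j$. These swaps also preserve it.

The only remaining moves swap the cursor with a shuttle. On $\{u_e,v_e\}$, this is a step along $e$. On $\{U_i,V_j\}$, it is a crossbar step, because the zones force $\xi_i=\eta_j=0$.

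From any placement, the cursor can slide to its state, and each shuttle can slide to an $a$-, $\bar a$-, $A$- or $\bar A$-site. Placements of this form exist for every configuration, and those with the same configuration are connected by swaps. So the fibers are nonempty and connected.

Finally, whenever an increment is legal, we can place the cursor on $u_e$ and the shuttle on $v_e$, or on $U_i$ and $V_j$ for the crossbar. Hence every step is realized, and the map is a contraction.

**Step 3: the table.** Form a rooted tree. The children of the root are the zones and the sites outside zones. The children of a zone are its sites. The nodes of this tree are the rows.

Every column has sum 1, with bound 1 on a list of rows and 0 elsewhere. We regard it as sitting on one row of its list, so a DG move swaps two columns. The columns are:

- the tokens;
- for each link, a *courier* whose list is the tree path between its two ends, and whose *home* is the top node of that path;
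- for each non-root node $w$, a set of $\kappa(w)$ *pipe columns* with list $\{w,\operatorname{parent}(w)\}$.

For a zone, $\kappa(w)=1$. For a site, $\kappa(w)$ is any positive integer at least the number of tokens and couriers whose lists contain $w$.

Let $\operatorname{load}(w)$ count the tokens and couriers sitting in the subtree of $w$, excluding couriers whose home lies in that subtree. Define the row sums by the following reference table. Take any placement, put all couriers at home, and put exactly $\operatorname{load}(w)$ pipe columns of each $w$ on its parent.

Fixing the row sums is equivalent to fixing their totals over all subtrees. Therefore an assignment of columns to rows in their lists is a table if and only if

$$\text{exactly }\operatorname{load}(w)\text{ pipe columns of }w\text{ sit on its parent, for every non-root }w.\tag{$*$}$$

In particular, $\operatorname{load}(w)\le\kappa(w)$, so the tokens of a table form a placement. Every placement arises, with the couriers at home.

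By $(*)$, a courier away from home can always move up by swapping with a pipe column. Pipe columns with the same list can be permuted by swaps. So the tables over one placement are connected.

A token can swap only with another token, or with a courier along that courier's link. Hence DG moves induce only token moves. Conversely, every token swap is a DG move.

To realize a legal slide from $u$ to $v$, start with all couriers at home. Move the courier of $uv$ down to $v$, and swap it with the token. By $(*)$, a descent into $w$ is possible whenever $\operatorname{load}(w)<\kappa(w)$. This holds for the site $v$ by the choice of $\kappa$. The courier descends into a zone only if that zone contains $v$ but not $u$, and then the zone is empty because the slide is legal. So this map is a contraction too.

There are $O(g+t)$ rows. Every column except the cursor has a list of size at most 5. With the smallest permitted $\kappa$, there are thus $O(g+t+\bar N)$ columns. ∎

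### 4.4 The Bottleneck

*Proof of Theorem 3.* Apply Lemma 8 to the machine of Section 4.2. The instance has $m=O(\sqrt k)$ rows and $O(N)$ columns. Its DG graph contracts onto the configuration graph of $\mathcal M_k$, so it is connected.

Let $x$ occupy row $i$ of the counter grid, and put $A=A_i$. Only the $N$ tokens of $x$ and one courier can visit $A$. Increase $\kappa(A)$ to the value $p$ that makes the total number of columns $n$. For $C$ large enough, $p\ge n/2$, and the other columns number $n-p=O(N)$. This proves (i)–(iii).

Let $\mathcal Z$ be the set of tables with $x=0$. These have $\operatorname{load}(A)\le1$, so $(*)$ gives
$$|\mathcal Z|\le m\,5^{n-p}(p+1)\le2^{O(N)}n.$$
In contrast, the fiber over any configuration with $x=N$ contains at least $\binom pN\ge(n/2N)^N$ tables, obtained by putting all $N$ tokens on $A$ and all couriers at home.

Delete $\mathcal Z$ from the DG graph. By Section 4.1, a fiber over $(\mathrm{in},x=N)$ and a fiber over $(\mathrm{out},x=N)$ now lie in different components. Let $S$ be the smaller of these two components. Then $|S|\le|\Sigma|/2$, and every move leaving $S$ enters $\mathcal Z$. Since $P$ is symmetric,
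$$\Phi\le\frac{|\mathcal Z|}{|S|}\le2^{O(N)}\,n\left(\frac{2N}n\right)^N\le\left(\frac{CN}n\right)^{N-1}$$
for a large enough absolute constant $C$. Theorem 1 gives (iv). ∎

### 4.5 Deciding Connectivity

**Corollary 2.** *Deciding whether an instance with cell bounds 0 or 1 is connected is PSPACE-complete, even when all row and column sums are 1.*

*Proof.* For membership, test reachability between all pairs of tables in polynomial space.

For hardness, take a deterministic polynomial-space Turing machine with a step counter, and an input. Construct a polynomial-size circuit for a map $f$ on binary strings that advances the computation by one step. Let $f$ send accepting configurations to a fixed point out. Let it send rejecting, malformed and timed-out strings to the initial configuration.

Iterating $f$ from any string reaches either out or the initial configuration. If the input is rejected, the latter lies on a cycle of $f$ that avoids out. Hence the graph with edges $q\to f(q)$ is connected, ignoring directions, exactly when the input is accepted.

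Label these edges $\delta+1$, for a bit $\delta$ that is free everywhere, and apply Lemma 8. Its construction takes polynomial time. Finally, split each row $i$ into $r_i$ copies with sum 1 and the same cell bounds. Columns on copies of one row can be permuted by DG moves, so merging the copies is a contraction. ∎
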